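# A sharp threshold for Nyström eigenvectors of Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The Nyström method recovers a leading eigenvector of a square Wishart matrix if and only if it omits $o(n^{8/9})$ columns.
- The exact order of the eigenvector error is found for every number of columns.
- Beyond the threshold, the squared overlaps have independent chi-squared limits with an explicit scale.

**Abstract.** Chang, Bai, Huang and Hwang observed numerically that the Nyström approximation misses the top eigenvector of an $n\times n$ Wishart matrix even when half of the columns are used. We determine how many columns are needed. Suppose that the matrix has $p\asymp n$ degrees of freedom and that $m$ columns are used, and put $\kappa=(n-m)(p-m)(n+p-2m)/n^{8/3}$. The squared error of each leading eigenvector has exact order $\min(\kappa,1)$ in probability. The number of columns that can be omitted is therefore $o(n^{8/9})$ when $p=n$, but only $o(n^{2/3})$ when $p-n\asymp n$. If $\kappa\to\infty$ and $m\asymp n$, the squared overlaps between true and approximate eigenvectors, divided by an explicit quantity of order $\kappa^{-3}$, converge jointly to independent $\chi_1^2$ variables.

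*Keywords:* Nyström approximation; Wishart random matrix; eigenvector overlap; phase transition.

## 1. Introduction

The Nyström method replaces a large nonnegative definite matrix by a low-rank matrix that agrees with it on $m$ chosen columns. Chang, Bai, Huang and Hwang [6] proved that, for Gram matrices of a fixed trace-class kernel, it recovers the leading eigenvalues and eigenvectors as $m\to\infty$. Their last example shows the limits of this result. For a square Wishart matrix, the simulated errors do not vanish when $m=\sqrt n$ or $m=n/2$. At $m=n$ the errors are zero. This article asks how many columns can be left out before a leading eigenvector is lost, and what remains of it afterwards.

Let $X$ be an $n\times p$ standard Gaussian matrix, meaning that its entries are i.i.d. $N(0,1)$. The Wishart matrix and its Nyström approximation are

$$
M=\frac1nXX^T=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{bmatrix},\qquad
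\widehat M=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M_{21}M_{11}^{-1}M_{12}\end{bmatrix},
$$

where $M_{11}$ is $m\times m$. Denote their eigenvalues, in descending order, and unit eigenvectors by $(\lambda_j,u_j)$ and $(\mu_k,v_k)$, respectively. The overlaps are $r_{jk}=u_j^Tv_k$.

General analyses of the method bound a norm of $M-\widehat M$, or bound the error of an eigenspace in terms of a spectral gap; see [9,11]. When $p=n$, the operator norm of $M-\widehat M$ has order $(n-m)/n$ and the leading gaps have order $n^{-2/3}$. The Davis–Kahan inequality thus gives consistency only for $n-m=o(n^{1/3})$. Arcolano and Wolfe [2] computed the bias and mean squared Frobenius error of $\widehat M$ for Gaussian data. Romanov [14] studied the randomized SVD, which is the same approximation written for $X$, with $m/n$ fixed. He obtained the limiting spectrum and the overlaps with a planted signal. These results do not locate the transition considered here.

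Related transitions are known for Wigner matrices. Bordenave, Lugosi and Zhivotovskiy [4] treat resampling of entries. Cipolloni, Erdős, Henheik and Kolupaiev [7] bound bulk overlaps under additive deformations, and Allez and Bouchaud [1] study overlaps under free addition. The closest result is that of Bao et al. [3]. They show that deleting $k$ rows and columns preserves the top eigenvector for $k\le n^{2/3-\epsilon}$ and destroys it for $k\ge n^{2/3+\epsilon}$. Their estimates allow non-Gaussian entries, but are one-sided and lose a factor $n^\epsilon$.

Our aims are

(i) to find the exact order of $\|v_j-u_j\|$ for all $m$, with no such loss; and

(ii) to find the limit law of the overlaps beyond the threshold.

Section 2 states the results and Section 3 proves them. Section 4 returns to the example of [6]. A list of notation is given at the end.

## 2. Main results

**General assumptions.** We let $n\to\infty$, with $1\le m<\min(n,p)$ and with $p/n$ bounded away from $0$ and $\infty$. For nonnegative random variables, $U\lesssim V$ means $U\le O_p(1)V$, and $U\asymp V$ means $U\lesssim V\lesssim U$. Put

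$$
d=n-m,\quad q=p-m,\quad N=n+p-m,\quad t=\frac{dq(d+q)}{n^3},\quad \kappa=n^{1/3}t,
$$

$$
a=\frac{\sqrt{mN}}n,\qquad b=\frac{\sqrt{np}}n,\qquad e=1+\frac pn+2b,\qquad \hat e=1+\frac pn+2a .
$$

The numbers $e$ and $\hat e$ are the upper spectral edges of $M$ and $\widehat M$.

**Theorem 1.** *There are independent standard Gaussian matrices $Y$ of size $N\times m$ and $C$ of size $d\times q$, and a random $N\times n$ matrix $J$ with orthonormal columns, such that*

$$
nJ\widehat MJ^T=YY^T,\qquad nJMJ^T=YY^T+\operatorname{diag}(0_{p\times p},CC^T). \tag{1}
$$

*In particular, $n\mu_1,\dots,n\mu_m$ are the eigenvalues of an $m\times m$ Wishart matrix with $N$ degrees of freedom. The joint law of the nonzero eigenvalues of $nM$ and $n\widehat M$ and of the corresponding $r_{jk}^2$ is unchanged when $n$ and $p$ are interchanged.*

**Remark 1.** The Wishart law of the Schur complement is classical [12, Theorem 3.2.10], and the limiting spectrum of $\widehat M$ is in [14]. We claim no novelty for the marginal laws. What we need from (1) is that, in a larger space, the approximation is orthogonally invariant and independent of its error.

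**Theorem 2.** *Fix $j$, assume $m\ge j$, and choose directions so that $r_{jj}\ge0$. Then*

$$
\|v_j-u_j\|^2\asymp\min(\kappa,1).
$$

*Furthermore, $r_{jk}\to0$ in probability for every fixed $k\le m$ if and only if $\kappa\to\infty$. If $\kappa\to0$, then $\mu_j=\lambda_j-(e-\hat e)+o_p(n^{-2/3})$.*

**Theorem 3.** *Suppose that $\kappa\to\infty$ and $\liminf m/n>0$, and let*

$$
\sigma^2=\frac{e^2\,\hat e^2\,(a+b)^4}{\kappa^3}.
$$

*For every fixed $L$, the array $(r_{jk}^2/\sigma^2)_{j,k\le L}$ converges in distribution to an array of independent $\chi_1^2$ variables.*

**Remark 2.** In Theorem 3, $\kappa$ may diverge arbitrarily slowly. When $\kappa\asymp1$, Theorem 2 excludes both consistency and asymptotic orthogonality, but we do not identify the limit law. The proofs use Gaussianity throughout. By orthogonal invariance, Theorems 2 and 3 also hold for any rank-$m$ sketching matrix independent of $X$.

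## 3. Technical lemmas

We first prove Theorem 1 and use it to control the spectrum of $\widehat M$ near its edge (Lemma 1). We then write one $d\times d$ matrix $A$ in two ways. One expression involves the eigenvectors of $M$ and permits the leave-one-out method of Silverstein and Bai [15] (Lemma 2). The other involves the eigenvectors of $\widehat M$ and can be estimated directly (Lemma 3). Lemma 4 combines the two, and Theorems 3 and 2 follow from it.

**Proof of Theorem 1.** Let $X_1$ consist of the first $m$ rows of $X$, and $X_2$ of the others. Put $V=X_1^T(X_1X_1^T)^{-1/2}$ and complete it to an orthogonal matrix $[V,V_\perp]$ depending only on $X_1$. Then $n\widehat M=XVV^TX^T$. Define

$$
J=\begin{bmatrix}V&0\\0&I_d\end{bmatrix},\qquad Y=\begin{bmatrix}X_1^T\\X_2V\end{bmatrix},\qquad C=X_2V_\perp .
$$

Given $X_1$, the matrix $X_2[V,V_\perp]$ is standard Gaussian. Hence $Y$ and $C$ are independent standard Gaussian matrices. Since $VX_1V=X_1^T$ and $X_1V_\perp=0$, we have $JXV=Y$ and $JXV_\perp=[0,C^T]^T$. This proves (1).

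The map $J$ preserves overlaps, and $YY^T$ is orthogonally invariant. The joint law in the statement therefore depends only on $N$, $m$ and the law of the nonzero spectrum of $CC^T$. All three are symmetric in $n$ and $p$. □

From now on we assume $n\le p$, as Theorem 1 allows. Until the proof of Theorem 2 we also assume $m\asymp n$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. We use four standard facts.

**(F1)** Let $Z$ be a $k\times l$ standard Gaussian matrix with $k\ge l$. With probability at least $1-2\exp(-x^2/2)$, its singular values lie within $\sqrt l+x$ of $\sqrt k$ [8, Theorem II.13]. For a fixed real matrix $T$, $\mathbb E\|Z^TT\|\le\sqrt l\,\|T\|+\|T\|_F$ [10, Proposition 10.1].

**(F2)** If $k\asymp l\to\infty$, the leading eigenvalues of $Z^TZ$, centered at $(\sqrt k+\sqrt l)^2$ and divided by $(\sqrt k+\sqrt l)^{4/3}(kl)^{-1/6}$, converge jointly in law. The limit does not depend on $k/l$, and is almost surely a strictly decreasing sequence tending to $-\infty$ [13, Theorem 1.4].

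**(F3)** Let $\xi$ be a standard Gaussian vector independent of a complex symmetric matrix $T$. Then
$$|\xi^TT\xi-\operatorname{tr}T|\lesssim\|T\|_F\lesssim|T\xi|,\qquad |\xi^TT\xi|\lesssim\|T\|_1.$$
If $T$ is real and nonnegative definite, then $\xi^TT\xi\asymp\operatorname{tr}T$. The lower bounds follow from $\mathbb E_\xi\exp(-s\xi^TT\xi)\le(1+2s\operatorname{tr}T)^{-1/2}$ for such $T$.

**(F4)** Let $T$ and $Q$ be fixed real symmetric matrices. If $O$ is a uniformly distributed $N\times d$ matrix with orthonormal columns, then $\operatorname{tr}(O^TTOQ)$ has mean $\operatorname{tr}T\operatorname{tr}Q/N$ and variance at most $2\|T\|_F^2\|Q\|_F^2/\{(N-1)(N+2)\}$. If $W$ is a $d\times d$ standard Wishart matrix with $n$ degrees of freedom, then by [16]

$$
\mathbb E\operatorname{tr}(W^{-1}Q)=\frac{\operatorname{tr}Q}{m-1},\qquad
\operatorname{var}\operatorname{tr}(W^{-1}Q)=\frac{2(\operatorname{tr}Q)^2+2(m-1)\|Q\|_F^2}{m(m-1)^2(m-3)} .
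$$

Complex matrices are handled by separating real and imaginary parts.

Set $\mu_k=0$ for $m<k\le N$, and define

$$
\eta=n^{-2/3},\qquad R(z)=\operatorname{diag}\Big(\frac1{z-\mu_k}\Big)_{k\le N},\qquad g(z)=\frac{\operatorname{tr}R(z)}N,\qquad g_0=\frac n{N+\sqrt{mN}} .
$$

The first lemma uses the loop-equation moment method, as in Bourgade, Mody and Pain [5].

**Lemma 1.** *Let $z$ be deterministic and $y=\operatorname{Im}z$. If $\eta\lesssim y\le1$ and $|z-\hat e|\lesssim y$, then $|g(z)-g_0|\lesssim\sqrt y$ and $\|R(z)\|_F^2\lesssim n/\sqrt y$.*

**Proof.** Put $\gamma=n^{-1}\sum_{k\le m}(z-\mu_k)^{-1}$, $\gamma_2=n^{-1}\sum_{k\le m}(z-\mu_k)^{-2}$ and $\gamma_0=\sqrt m/(\sqrt m+\sqrt N)$. Let

$$
P=z\gamma^2-\Big(z-\frac{N-m}n\Big)\gamma+\frac mn
=z(\gamma-\gamma_0)^2+(z-\hat e)\{(2\gamma_0-1)\gamma-\gamma_0^2\},
$$

and let $P'$ be its derivative in $\gamma$. By Theorem 1, the density of $\mu_1>\dots>\mu_m>0$ is proportional to

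$$\prod_{k<l}(\mu_k-\mu_l)\prod_k\mu_k^{(N-m-1)/2}\exp(-n\mu_k/2).$$

It vanishes on the boundary. Integration by parts with the vector field $(\overline P\mu_k/(z-\mu_k))_{k\le m}$ gives

$$
\mathbb E\Big[\Big(P+\frac{z\gamma_2-\gamma}n\Big)\overline P\Big]
=-\frac2{n^3}\,\mathbb E\Big[\overline{P'}\sum_{k\le m}\frac{\mu_k}{(z-\mu_k)(\bar z-\mu_k)^2}\Big]. \tag{2}
$$

Write $\Delta=|\gamma-\gamma_0|/\sqrt y$, which is bounded for each $n$. With deterministic constants, we have $|z|\asymp1$ and

$$
|P|=y\{|z|\Delta^2+O(1+\Delta)\},\qquad |P'|=O(\sqrt y(1+\Delta)),
$$

$$
\frac{\mu_k}{|z-\mu_k|}=O(1/y),\qquad \frac1n\sum_{k\le m}|z-\mu_k|^{-2}=\frac{|\operatorname{Im}\gamma|}y\le\frac\Delta{\sqrt y}.
$$

Divide (2) by $y^2$ and use $ny^{3/2}\gtrsim1$. This yields $\mathbb E\Delta^4=O(\mathbb E(1+\Delta)^3)$, so $\mathbb E\Delta^4=O(1)$. The claims follow from $g=n\gamma/N+(N-m)/(Nz)$ and $\|R\|_F^2=N|\operatorname{Im}g|/y$. □

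Let $E$ be the $n\times d$ matrix of the last $d$ coordinate vectors, and let $S=CC^T/n$. Then $M=\widehat M+ESE^T$ and $S^{-1}=E^TM^{-1}E$. Diagonalize $YY^T$ by a Haar orthogonal matrix independent of its eigenvalues. Since $JE$ consists of the last $d$ coordinate vectors of $\mathbb R^N$, (1) gives, for every function $h$,

$$
E^Th(\widehat M)E=\sum_{k\le N}h(\mu_k)\,o_ko_k^T. \tag{3}
$$

Here the $o_k^T$ are the rows of a matrix $O$ as in (F4), and $(\mu_k)$, $O$, $S$ are independent. We may represent $O$ as $Z(Z^TZ)^{-1/2}$ with $Z$ standard Gaussian. Since $N\ge2d$, the extreme eigenvalues of $Z^TZ$ are $\asymp n$.

Take $W$ as in (F4), independent of everything else. We have $t\asymp dq^2/n^3$, and

$$
\|W\|\lesssim n,\quad \|W^{-1}\|\lesssim\frac1n,\quad \|S\|\lesssim\frac qn,\quad
\Big|\operatorname{tr}S-\frac{dq}n\Big|\lesssim\frac{\sqrt{dq}}n,\quad
|\operatorname{tr}S^2-nt|\lesssim\frac{nt}{\sqrt{dq}}. \tag{4}
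$$

The first three bounds come from (F1), and the fourth from $n\operatorname{tr}S\sim\chi^2_{dq}$. For the last, $\operatorname{tr}(CC^T)^2$ has mean $dq(d+q+1)$, and its variance is $O(dq^3)$ by the Gaussian Poincaré inequality.

Give the $u_i$ independent random signs, so that $U=[u_1,\dots,u_n]$ is Haar and independent of $(\lambda_i)$. Then $U^TEW^{1/2}$ is the polar decomposition of a standard Gaussian matrix. Thus the vectors

$$\xi_i=W^{1/2}E^Tu_i,\qquad i\le n,$$

are i.i.d. standard Gaussian and independent of $(\lambda_i)$.

For $\operatorname{Im}z>0$, put $G=(z-M)^{-1}$, $\widehat G=(z-\widehat M)^{-1}$ and $\alpha_i=\lambda_i^{-1}+(z-\lambda_i)^{-1}$. Define

$$
A=\Big(\sum_{i\le n}\alpha_i\xi_i\xi_i^T\Big)^{-1},\qquad B_j=\Big(\sum_{i\ne j}\alpha_i\xi_i\xi_i^T\Big)^{-1}.
$$

Because $\operatorname{Im}\alpha_i<0$, these inverses exist and have positive definite imaginary parts. The matrix $B_j$ is independent of $\xi_j$. Since $A^{-1}=W^{1/2}(S^{-1}+E^TGE)W^{1/2}$, Woodbury's formula and (3) give the second expression for $A$:

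$$
A=W^{-1/2}(S-SE^T\widehat GES)W^{-1/2},\qquad
\operatorname{Im}A=\operatorname{Im}z\sum_{k\le N}\frac{y_ky_k^T}{|z-\mu_k|^2}, \tag{5}
$$

where $y_k=W^{-1/2}So_k$. Finally, define

$$
\beta_j=B_j\xi_j,\quad \theta_j=\xi_j^T\beta_j,\quad \pi_j=1+\alpha_j\theta_j,\quad
D_j=(z-\lambda_j)\pi_j=z\Big(1+\frac{\theta_j}{\lambda_j}\Big)-\lambda_j,\quad f_j=D_j\widehat Gu_j .
$$

We omit $j$ when it is fixed.

**Lemma 2.** *We have*

$$
u^T\widehat Gu=\frac{1+\theta/\lambda}D,\qquad A\xi=\frac\beta\pi,\qquad B-A=\frac z{\lambda D}\beta\beta^T,\qquad \beta=W^{-1/2}SE^Tf, \tag{6}
$$

$$
|f|^2=|1+\theta/\lambda|^2+\frac{\operatorname{Im}\theta}{\operatorname{Im}z}\le\frac{|D|\,|1+\theta/\lambda|}{\operatorname{Im}z}. \tag{7}
$$

**Proof.** Note that $\pi=\det B/\det A\ne0$. The second and third identities in (6) are the Sherman–Morrison formula.

Woodbury's formula gives $\widehat G=G-GEW^{1/2}AW^{1/2}E^TG$. Hence $u^T\widehat Gu=(1-\theta/D)/(z-\lambda)$, which is the first identity.

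Since $u-\widehat GESE^Tu=\widehat G(z-M)u$, (5) gives $A\xi=(z-\lambda)W^{-1/2}SE^T\widehat Gu$. This is the fourth identity.

Finally,
$$|f|^2\operatorname{Im}z=-|D|^2\operatorname{Im}(u^T\widehat Gu)=\operatorname{Im}\{D(1+\bar\theta/\lambda)\},$$
which gives both parts of (7). □

In the rest of this section $z=\hat e+\eta w$, where $w$ is fixed and $\operatorname{Im}w>0$. Put

$$
w_k=\frac{\mu_k-\hat e}\eta,\qquad \rho=\Big(\frac dn\Big)^{2/3},\qquad \theta_0=\frac{dq}{n^2a},\qquad D_0=\hat e\Big(1+\frac{\theta_0}e\Big)-e .
$$

We will often use the relations

$$t/n=\kappa\eta^2,\qquad t\sqrt\eta=\kappa\eta,\qquad \eta\le\rho\le1,\qquad t\lesssim d/n\le\rho.$$

Since $b^2-a^2=dq/n^2$, expansion gives $eD_0=(b-a)^2(1+p/n-2a)/a$. Also $(1+p/n-2a)\hat e=(d+q)^2/n^2$. Therefore

$$
D_0=\frac{t^2}{a\,e\,\hat e\,(a+b)^2}\asymp\kappa^2\eta . \tag{8}
$$

**Lemma 3.** *We have*

$$
|\operatorname{tr}A-\theta_0|\lesssim\eta(\sqrt\kappa+\kappa),\qquad \operatorname{tr}\operatorname{Im}A\lesssim\kappa\eta,\qquad
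\|E^T\widehat G(\hat e+i\rho)\|\lesssim\frac{\sqrt{d/n}}\rho .
$$

**Proof.** Lemma 1 gives $\|R\|_F^2\lesssim n^{4/3}$. Averaging over $O$, we get $\|O^TR\|_F^2\lesssim dn^{1/3}$. By (4) and (5),

$$\operatorname{tr}\operatorname{Im}A\le\operatorname{Im}z\,\|W^{-1}\|\,\|S\|^2\|O^TR\|_F^2\lesssim\kappa\eta .$$

Next, let $Q=S-SO^TROS$. Then $\|Q\|_F\lesssim n^{2/3}\sqrt t$ and $|\operatorname{tr}Q|\le\sqrt d\,\|Q\|_F$. Applying (F4) to $W$ gives

$$\operatorname{tr}A=m^{-1}\operatorname{tr}Q+O_p(n^{-3/2}\|Q\|_F).$$

Applying (F4) to $O$ gives

$$|\operatorname{tr}(O^TROS^2)-g\operatorname{tr}S^2|\lesssim n^{-1/3}\|S^2\|_F\lesssim\sqrt{nt}.$$

Together with (4), these yield

$$\operatorname{tr}A=m^{-1}(dq/n-ntg)+O_p(\sqrt{t/n}).$$

Replacing $g$ by $g_0$ costs $O_p(t\sqrt\eta)$ and turns the main term into $\theta_0$.

At the point $\hat e+i\rho$ we have $\|R\|\le1/\rho$, and Lemma 1 gives $\|R\|_F^2\lesssim n/\sqrt\rho=d/\rho^2$. By (3), $\|E^T\widehat G\|=\|O^TR\|$. The last claim follows from (F1) and $O=Z(Z^TZ)^{-1/2}$. □

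**Lemma 4.** *For fixed $j$,*

$$
|\theta-\theta_0|+|\beta|\lesssim\eta(\sqrt\kappa+\kappa),\qquad |D-D_0|\lesssim\eta(1+\kappa),\qquad \operatorname{Im}\theta\lesssim\kappa\eta .
$$

**Proof.** Put $\varepsilon=|\theta-\theta_0|$. We have

$$
D-D_0=(z-\hat e)-(\lambda-e)+\theta_0\Big(\frac z\lambda-\frac{\hat e}e\Big)+\frac z\lambda(\theta-\theta_0). \tag{9}
$$

By (F2), $|\lambda-e|\lesssim\eta$. Hence $|D-D_0|\lesssim\eta+\varepsilon$ and $|D|\lesssim\rho+\varepsilon$.

Since $(z-\widehat M)f=Du$, we have $|(\hat e+i\rho-\widehat M)f|\lesssim\rho|f|+|D|$. The last bound of Lemma 3 therefore gives $|E^Tf|\lesssim\sqrt{d/n}\,(|f|+|D|/\rho)$. By (4) and (6),

$$
|\beta|^2\lesssim\kappa\eta^2\big(|f|^2+|D|^2/\rho^2\big). \tag{10}
$$

Insert the equality in (7), and use $\operatorname{Im}\theta\le\varepsilon$ and $\kappa\eta^2/\rho^2\lesssim1/(n\sqrt\rho)\le\eta$. This gives

$$
|\beta|^2\lesssim\kappa\eta^2+\kappa\eta\varepsilon+\eta\varepsilon^2. \tag{11}
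$$

Inserting the inequality in (7) instead gives

$$
\|B-A\|_1\lesssim\frac{|\beta|^2}{|D|}\lesssim\kappa\eta^2\Big(\frac{1+\varepsilon}\eta+\frac{\rho+\varepsilon}{\rho^2}\Big)\lesssim\kappa\eta\Big(1+\frac\varepsilon\rho\Big). \tag{12}
$$

By (F3), $|\theta-\operatorname{tr}B|\lesssim\|B\|_F\lesssim|\beta|$. Also $\kappa\eta/\rho\lesssim n^{-1/3}$. Thus Lemma 3, (11) and (12) imply

$$
\varepsilon\lesssim\eta(\sqrt\kappa+\kappa)+\sqrt{\kappa\eta\varepsilon}+n^{-1/3}\varepsilon .
$$

It follows that $\varepsilon\lesssim\eta(\sqrt\kappa+\kappa)$. The bounds on $D$ and $\beta$ now follow from (9) and (11).

In particular $\varepsilon\lesssim\rho$, so (12) becomes $\|B-A\|_1\lesssim\kappa\eta$. By (F3) and Lemma 3, $\operatorname{Im}\theta\lesssim\operatorname{tr}\operatorname{Im}B\lesssim\kappa\eta$. □

**Proof of Theorem 3.** By passing to subsequences, assume that $m/n$ and $p/n$ converge. Then (F2) gives $(w_k)\Rightarrow(\omega_k)$, where $\omega_1>\omega_2>\cdots\to-\infty$. Since $\kappa\to\infty$, we have $d\to\infty$. Lemma 4 and (8) give

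$$
D_j=D_0(1+o_p(1)),\qquad |\beta_j|\lesssim\kappa\eta=o(D_0). \tag{13}
$$

Put $\tau=t/(na^2)$. By (8), $\tau=\sigma^2D_0^2\asymp\kappa\eta^2$.

*Step 1: removing $L$ vectors.* Let $B_*=(\sum_{i>L}\alpha_i\xi_i\xi_i^T)^{-1}$. Woodbury's formula and (6) give

$$
B_*-A=[\beta_1,\dots,\beta_L]\,T^{-1}[\beta_1,\dots,\beta_L]^T,
$$

where $T_{jj}=\lambda_jD_j/z$ and $T_{ij}=-\pi_i\xi_i^T\beta_j$ for $i\ne j$. For $i\ne j$, the vector $B_j\xi_i$ is independent of $\xi_j$. So, by (6),

$$
|\xi_i^T\beta_j|\lesssim|B_j\xi_i|\le\frac{|\beta_i|}{|\pi_i|}+\frac{|z|\,|\beta_j|}{\lambda_j|D_j|}\,|\xi_i^T\beta_j| .
$$

The last coefficient is $o_p(1)$ by (13). Hence $|T_{ij}|\lesssim|\beta_i|=o_p(D_0)$, and $\|T^{-1}\|\lesssim1/D_0$. We conclude that

$$
\|B_*-A\|_1+\|B_j-A\|_1\lesssim(\kappa\eta)^2/D_0\asymp\eta,\qquad j\le L. \tag{14}
$$

*Step 2: replacing them by independent copies.* Let $\zeta_1,\dots,\zeta_L$ be new independent standard Gaussian vectors. Define the random measures

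$$
\nu_j=\sum_{k\le n}\frac{r_{jk}^2}{\sigma^2}\,\delta_{w_k},\qquad
\tilde\nu_j=\sum_{k\le N}\frac{(\zeta_j^Ty_k)^2}\tau\,\delta_{w_k}.
$$

The matrix $B_j-B_*$ is independent of $\xi_j$, so (F3) and (14) give $\theta_j=\xi_j^TB_*\xi_j+O_p(\eta)$. Using (7), (13) and $\operatorname{Im}\theta_j\lesssim\kappa\eta$, we obtain

$$
\int\frac{\nu_j(dx)}{|w-x|^2}=\frac{\eta^2|f_j|^2}{\sigma^2|D_j|^2}
=\frac{\eta\,\xi_j^T(\operatorname{Im}B_*)\xi_j}{\tau\operatorname{Im}w}+o_p(1),
$$

and this quantity is $O_p(1)$. Similarly, (5) and (14) give

$$
\int\frac{\tilde\nu_j(dx)}{|w-x|^2}=\frac{\eta\,\zeta_j^T(\operatorname{Im}A)\zeta_j}{\tau\operatorname{Im}w}
=\frac{\eta\,\zeta_j^T(\operatorname{Im}B_*)\zeta_j}{\tau\operatorname{Im}w}+o_p(1).
$$

The function $B_*$ is independent of $\xi_1,\dots,\xi_L$. The two main terms therefore have the same law, jointly in $j$ and $w$.

The functions $x\mapsto(1+x^2)/|w-x|^2$ span a dense subspace of $C(\mathbb R\cup\{\infty\})$, because a signed measure is determined by its Poisson integral. Hence a continuous function with compact support can be approximated by linear combinations of the kernels $|w-x|^{-2}$, with error at most $\epsilon/(1+x^2)$. The integrals of $1/(1+x^2)$ are $O_p(1)$, by the case $w=i$. Consequently $(\nu_j)_{j\le L}$ and $(\tilde\nu_j)_{j\le L}$ have the same limit laws in the vague topology.

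*Step 3: the limit of $\tilde\nu_j$.* Take a fixed unit vector $(c_k)$ with finitely many nonzero entries, and put $x=\sum c_ko_k$. Given $S$ and $O$, the quantity $|\sum c_ky_k|^2=x^TSW^{-1}Sx$ has the law of $|Sx|^2/\chi^2_{m+1}$. By (F4) and (4),

$$|Sx|^2=\frac{nt}N\,(1+O_p(d^{-1/2})).$$

Since $nt/(mN)=\tau$, polarization gives $y_k^Ty_l/\tau\to\delta_{kl}$ in probability. Thus, jointly in $j$,

$$\tilde\nu_j\Rightarrow\sum_kZ_{jk}^2\,\delta_{\omega_k},$$

where the $Z_{jk}$ are i.i.d. $N(0,1)$ and independent of $(\omega_k)$.

*Step 4: identifying the weights.* Each $r_{jk}^2/\sigma^2$ is tight, since it is at most $(1+w_k^2)\int(1+x^2)^{-1}d\nu_j$. Let $(\omega_k,s_{jk})$ be a joint subsequential limit of $(w_k,r_{jk}^2/\sigma^2)$. By Steps 2 and 3, the measures $\sum_ks_{jk}\delta_{\omega_k}$ have the same joint law as the measures $\sum_kZ_{jk}^2\delta_{\omega_k}$.

The $k$th largest atom of $\sum_ls_{jl}\delta_{\omega_l}$ is located at or below $\omega_k$, and its location has the law of $\omega_k$. It is therefore at $\omega_k$ almost surely. So the weights can be read off from the measures, and $(s_{jk})$ has the law of $(Z_{jk}^2)$. □

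**Proof of Theorem 2.** It suffices to treat subsequences along which $m/n$ and $p/n$ converge and $\kappa$ converges in $[0,\infty]$. Note that $\|v_j-u_j\|^2\asymp1-r_{jj}^2$.

Suppose first that $\kappa\to\infty$. If $m\asymp n$, Theorem 3 gives $r_{jk}\to0$. If $m=o(n)$, let $u'$ consist of the first $m$ coordinates of $u_j$. By (F1),

$$\mu_kr_{jk}^2\le u_j^T\widehat Mu_j=\lambda_j^2\,u'^TM_{11}^{-1}u'\lesssim m/n .$$

Theorem 1 and (F1) give $\mu_k\gtrsim1$ for $k\le m$, so again $r_{jk}\to0$. This settles the case $\kappa\to\infty$.

Now let $\kappa$ be bounded. Then $d=O(n^{8/9})$, so $m/n\to1$ and $\theta_0\to0$. Take $w=i$ and put

$$h_k=\frac1{i-w_k},\qquad H=\eta\,u_j^T\widehat Gu_j=\sum_{k\le n}r_{jk}^2h_k .$$

Lemma 4 and (8) give $\theta=o_p(1)$ and $|D|\lesssim\eta$. Since $|H|\le1$, (6) shows that $|D|\asymp\eta$ and $|H|\asymp1$. By (6) and (7),

$$
\mathcal V:=\sum_{k\le n}r_{jk}^2|h_k-H|^2=\frac{\eta\operatorname{Im}\theta}{|D|^2}\asymp\frac{\operatorname{Im}\theta}\eta\lesssim\kappa . \tag{15}
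$$

*No orthogonality.* We have $1\lesssim|H|\le\sum_{k\le L}r_{jk}^2+\max_{k>L}|h_k|$. By (F2), the maximum is small with high probability when $L$ is large. So the $r_{jk}$ cannot all tend to zero.

*Lower bound.* A mean minimizes the mean squared deviation, so

$$\mathcal V\le\sum_kr_{jk}^2|h_k-h_j|^2\le4(1-r_{jj}^2).$$

For $d\ge2$ we show that $\operatorname{Im}\theta\gtrsim\kappa\eta$, which suffices by (15). The matrix $B-A$ is complex symmetric of rank one, so its imaginary part has at most one negative eigenvalue. Thus $\|\operatorname{Im}B\|$ is at least the second largest eigenvalue of $\operatorname{Im}A$. Write $s_{\min}$ for the least singular value. By (F3) and (5),

$$
\operatorname{Im}\theta\gtrsim\|\operatorname{Im}B\|\gtrsim\eta^{-1}s_{\min}([y_1,y_2])^2 .
$$

Let the columns of $\Pi$ be an orthonormal basis of the span of $o_1,o_2$, chosen as a function of $O$. Then $n\Pi^TS\Pi$ is a $2\times2$ Wishart matrix with $q\ge2$ degrees of freedom. The Gaussian representation of $O$ gives $s_{\min}([o_1,o_2])^2\gtrsim d/n$. Therefore

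$$
s_{\min}([y_1,y_2])^2\ge\frac{s_{\min}(\Pi^TS\Pi)^2\,s_{\min}([o_1,o_2])^2}{\|W\|}\gtrsim\frac{q^2d}{n^4}\asymp\kappa\eta^2,
$$

as required.

If $d=1$, use the identity $(\lambda_j-\mu_k)r_{jk}=S\,(E^Tu_j)(E^Tv_k)$ with $k=j+1$. By (3), the right side has absolute value $\asymp q/n^2$. Also $|\lambda_j-\mu_k|\lesssim\eta$, because $e-\hat e=O(1/n)$. Hence $1-r_{jj}^2\ge r_{jk}^2\gtrsim\kappa$ in this case too.

*Upper bound.* Only the case $\kappa\to0$ needs proof. Put $x_j=(\lambda_j-e)/\eta$. By (8), (9) and Lemma 4, $D/\eta=i-x_j+o_p(1)$. Therefore

$$H=(i-x_j)^{-1}+o_p(1).$$

Since $\mathcal V=o_p(1)$, there is a random index $k(j)$ with $h_{k(j)}=H+o_p(1)$, that is, with $w_{k(j)}=x_j+o_p(1)$.

The same holds for the indices $1,\dots,j-1$. By (F2), the gaps between $x_1,\dots,x_j$ are $\gtrsim1$. Hence $k(1)<\dots<k(j)$ with probability tending to one. On this event $k(j)\ge j$, so

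$$w_j\ge x_j-o_p(1).$$

Since $m/n\to1$ and $N/p\to1$, (F2) shows that $w_j$ and $x_j$ have the same limit law. Any joint limit thus has ordered coordinates with equal marginals, and these coordinates must coincide. So $w_j-x_j=o_p(1)$, which is the statement about eigenvalues.

It follows that $H=h_j+o_p(1)$. By (F2), $\min_{k\ne j}|h_k-h_j|\gtrsim1$. Therefore (15) gives $1-r_{jj}^2\lesssim\mathcal V\lesssim\kappa$. □

## 4. Examples

**Example 1.** Let $p=n$, as in Example 2 of [6]. Then $\kappa=2d^3/n^{8/3}$, and Theorem 2 reads

$$
\|v_j-u_j\|\asymp\min\Big\{1,\ \frac{(n-m)^{3/2}}{n^{4/3}}\Big\}.
$$

A leading eigenvector is thus recovered exactly when $n-m=o(n^{8/9})$. In the range $n^{2/3}\ll d\ll n^{8/9}$, the largest eigenvalue is underestimated by about $(d/n)^2\gg n^{-2/3}$. It falls below an unbounded number of eigenvalues of $M$, yet its eigenvector is still asymptotically $u_1$.

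For the two sequences simulated in [6], $m=\sqrt n$ and $m=n/2$, the eigenvalue errors tend to $2$ and $2-\sqrt3$, respectively. Both eigenvector errors tend to $\sqrt2$. With $\delta=d/n$, the scale in Theorem 3 is

$$
\sigma^2=\frac{8\,(1+\sqrt{1-\delta^2})^6}{n\,\delta^9}.
$$

At $m=n/2$ this is about $1.7\times10^5/n$, compared with $1/n$ for an unrelated random direction. Since $r_{11}^2\le1$, the limit law cannot be accurate there until $n$ is well above $10^5$.

**Example 2.** Let $p-n\asymp n^s$ with $0\le s\le1$. By Theorem 2, a leading eigenvector is recovered if and only if

$$
n-m=\begin{cases}o(n^{8/9}),&0\le s\le8/9,\\[2pt] o(n^{8/3-2s}),&8/9\le s\le1.\end{cases}
$$

At $s=1$ the exponent is $2/3$, as in the Wigner minor process [3]. The larger exponent for square matrices comes from the Schur complement. It has only $p-m$ degrees of freedom, so its norm and its rank shrink together as $m$ approaches $n$.

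## Notation

- $(\lambda_j,u_j)$, $(\mu_k,v_k)$: eigenpairs of $M$ and $\widehat M$; $r_{jk}=u_j^Tv_k$.
- $d=n-m$, $q=p-m$, $N=n+p-m$.
- $t=dq(d+q)/n^3$, $\kappa=n^{1/3}t$, $\eta=n^{-2/3}$, $\rho=(d/n)^{2/3}$.
- $e$, $\hat e$: upper spectral edges; $w_k=(\mu_k-\hat e)/\eta$.
- $S$: the Schur complement of $M_{11}$ in $M$; $W$: the auxiliary Wishart matrix.
- $A$, $B_j$, $\beta_j$, $\theta_j$, $\pi_j$, $D_j$, $f_j$: defined before Lemma 2.

## References

[1] R. Allez, J.-P. Bouchaud, Eigenvector dynamics under free addition, arXiv:1301.4939.

[2] N. Arcolano, P.J. Wolfe, Estimating principal components of covariance matrices using the Nyström method, arXiv:1111.6926.

[3] Z. Bao, G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev, Decorrelation transition in the Wigner minor process, arXiv:2503.06549.

[4] C. Bordenave, G. Lugosi, N. Zhivotovskiy, Noise sensitivity of the top eigenvector of a Wigner matrix, Probability Theory and Related Fields 177 (2020) 1103–1135.

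[5] P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for β-ensembles, Communications in Mathematical Physics 390 (2022) 1017–1079.

[6] L.-B. Chang, Z. Bai, S.-Y. Huang, C.-R. Hwang, Asymptotic error bounds for kernel-based Nyström low-rank approximation matrices, Journal of Multivariate Analysis 120 (2013) 102–119.

[7] G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev, Eigenvector decorrelation for random matrices, arXiv:2410.10718.

[8] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[9] A. Gittens, M.W. Mahoney, Revisiting the Nyström method for improved large-scale machine learning, Journal of Machine Learning Research 17 (2016) 1–65.

[10] N. Halko, P.-G. Martinsson, J.A. Tropp, Finding structure with randomness, SIAM Review 53 (2011) 217–288.

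[11] D. Homrighausen, D.J. McDonald, On the Nyström and column-sampling methods for the approximate principal components analysis of large data sets, arXiv:1602.01120.

[12] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

[13] J.A. Ramírez, B. Rider, B. Virág, Beta ensembles, stochastic Airy spectrum, and a diffusion, Journal of the American Mathematical Society 24 (2011) 919–944.

[14] E. Romanov, On the noise sensitivity of the randomized SVD, arXiv:2305.17435.

[15] J.W. Silverstein, Z.D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, Journal of Multivariate Analysis 54 (1995) 175–192.

[16] D. von Rosen, Moments for the inverted Wishart distribution, Scandinavian Journal of Statistics 15 (1988) 97–109.
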